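# An Exact Width Threshold for Small Test Error under Neuron-Wise Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun and Srikant proved that all local minima of a two-layer ReLU network have small test error on data with a margin, provided that there are $n+1$ neurons for $n$ samples and each neuron has its own generic weight decay coefficient. We ask whether the width can be reduced, and whether genericity can be made quantitative. We construct a distribution, separated with constant margin by six neurons, on which both improvements fail. First, at every width from $2$ to $n$ and for every admissible coefficient vector, the loss has a strict local minimum with test error $1-o(1)$. Thus the test error of the worst local minimum falls from nearly one to nearly zero when the $(n+1)$-st neuron is added. Second, at every larger width, the exceptional null set of coefficients is exponentially dense. Every coefficient vector then leaves a ball of inverse polynomial radius in which the test error is close to one and the loss can be lowered from its central value only by an exponentially small amount. The exponent in the density statement is optimal up to logarithmic factors.

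## 1 Introduction

A landscape theorem is most useful when it controls the test error of every local minimum. Liang, Sun and Srikant [1] proved such a theorem for two-layer ReLU networks of width $n+1$, where $n$ is the number of samples. They give each neuron its own weight decay coefficient and count dimensions. If all $m$ neurons are active at a local minimum, then the $m$ coefficients are determined, up to finitely many choices, by the $n$ derivatives of the loss at the samples. For $m>n$ this confines the coefficients to a null set. Outside that set some neuron is inactive, and an inactive neuron certifies small test error.

This argument appears wasteful. It spends one neuron per sample even if a network of constant size separates the data. It also ignores the inequalities that a local minimum must satisfy, so one might expect well-chosen coefficients to work at a much smaller width. Finally, it does not say how far from the null set the coefficients can be placed. This leads to our question: for independent samples with a constant margin, can some choice of the coefficients reduce the width, or make the conclusion stable under small perturbations?

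We show that the answer to both parts is no.

- Not one neuron can be saved. For $2\le m\le n$, *every* coefficient vector in the range considered in [1] has a strict local minimum that misclassifies almost all test points (Theorem 1).
- At any width, every such vector is exponentially close to one that has a bad local minimum (Theorem 2).

One distribution and one high-probability event serve all widths and all coefficient vectors. The lower bounds therefore also cover coefficients chosen after seeing the data.

### 1.1 Relationship to prior work

The closest results fall into four groups.

- *Neuron-wise regularization.* The dimension count originates in [2], for rectified quadratic units with a cubic regularizer. Proposition 1 of [2] is the closest lower bound that we know. For $m\le n$ it gives a designed dataset on which every sufficiently small coefficient vector has a local minimum with training error at least $1-m/n$. This error vanishes as $m$ approaches $n$, and the statement involves no margin or sampling. It leaves open whether margin data need anywhere near $n$ neurons.

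- *Uniform weight decay.* Inactive neurons were used as optimality certificates by Haeffele and Vidal [3]. Convex reformulations [4] give non-increasing paths to global minima, and connectivity of the optimal set, at width about $n$ [5, 6]. Boursier et al. [7] study the width at which most activation regions contain a global minimum and no spurious one. These works use one common coefficient.

- *Bad local minima.* There are many examples without regularization [8, 9, 10]. Recent ones for population regression persist at all large widths [11, 12]. A standard way to widen an example is to split a neuron [13], but distinct coefficients rule this out. In our setting each neuron needs its own direction, matched exactly to a prescribed coefficient.

- *Borrowed ideas.* Filling an interval with critical values through digit expansions is the idea of Kupka's counterexample to Sard's theorem [14]; see also [15]. We select neurons by maximizing a determinant, as in Auerbach's lemma and barycentric spanners [16]. Our certificate of local minimality uses the rescaling that underlies [4].

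## 2 Preliminaries

**Network.** We consider the fully connected model of [1],
$$f(x;\theta)=\sum_{j=1}^m a_j(w_j^\top x)_+ .$$

**Loss and error.** Let $\ell(z)=\ln(1+e^z)$ be the logistic loss. For independent samples $(x_i,y_i)$, $i\in[n]$, with labels in $\{-1,1\}$, define
$$L_n(\theta;\lambda)=\sum_{i=1}^n\ell(-y_if(x_i;\theta))+\frac12\sum_{j=1}^m\lambda_j\left(a_j^2+\|w_j\|_2^2\right).$$
The test error is $R(\theta)=\mathbb P(Yf(X;\theta)<0)$. Ties are not counted as errors, which only strengthens a lower bound.

**Margin.** A distribution on the unit ball has margin $\gamma$ if $Yh(X)\ge\gamma$ almost surely for some $h(x)=\sum_jc_j(v_j^\top x)_+$ with $\sum_j|c_j|=1$ and $\|v_j\|_2=1$.

**The known upper bound.** The following is a special case of [1, Theorem 2]. Suppose that the distribution has margin $\gamma$, that $m\ge n+1$, and that $0<\lambda_0<n$. With probability at least $1-1/n$, for Lebesgue-almost every $\lambda\in(\lambda_0/2,\lambda_0)^m$, every local minimum $\theta^*$ satisfies
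$$R(\theta^*)=O\left(\frac{\lambda_0}{\gamma n}+\frac{\ln n}{\gamma\sqrt n}\right).\tag{1}$$
Our two theorems do not rely on this bound.

## 3 Assumptions

We assume only a range for the regularization scale $\lambda_0$ and for an error parameter $\varepsilon$.

**Assumption 1 (Parameters).** The sample size $n$ exceeds a sufficiently large absolute constant, and
$$0<\varepsilon\le\frac1{10},\qquad \ln^4n\le\lambda_0\le\frac{\varepsilon n}{\ln n}.$$

Throughout, we write
$$\eta=\exp\left(-\varepsilon n/\ln^3n\right).$$

**Remark:** The choice $\lambda_0=\sqrt n\ln n$ of [1] is allowed whenever $\varepsilon\ge\ln^2n/\sqrt n$. Assumption 1 gives $\eta\le e^{-\ln^2n}$, so $\eta$ is smaller than every fixed power of $1/n$ used below. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in everything except $n$.

Section 6 defines a distribution $\mathcal P$ that depends only on $(n,\lambda_0,\varepsilon)$. It is supported on the unit ball of $\mathbb R^d$ with $d\le2n^3$. It has margin $1/80$, attained by six neurons that read only two coordinates.

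## 4 With $n$ Neurons, Some Local Minimum Does Not Generalize

**Theorem 1.** Under Assumption 1, with probability at least $1-1/n$ over $n$ samples from $\mathcal P$, the following statements hold for every $m\ge2$ and every $\lambda\in[\lambda_0/2,\lambda_0]^m$.

1. If $m\le n$, then $L_n(\cdot;\lambda)$ has a strict local minimum $\theta^*$ with $R(\theta^*)\ge1-\varepsilon$. If $m=n$, this minimum classifies every training sample correctly.
2. If $m>n$ and $\lambda$ has at most $n$ distinct entries, then $L_n(\cdot;\lambda)$ has a local minimum $\theta^*$ with $R(\theta^*)\ge1-\varepsilon$.

**Remarks:** Appendix D contains the proof. (1) There is no exceptional set of coefficients in this theorem. (2) The second part shows that the quantity that must exceed $n$ is the number of distinct coefficients. In particular, ordinary weight decay fails at every width $m\ge2$.

Together with (1), Theorem 1 locates the threshold exactly.

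**Corollary 1.** Let $\lambda_0=\sqrt n\ln n$, $\varepsilon=\ln^2n/\sqrt n$ and $m\ge2$. With probability at least $1-1/n$ over samples from $\mathcal P$, for almost every $\lambda\in(\lambda_0/2,\lambda_0)^m$,
$$\sup_{\theta^*\text{ local minimum}}R(\theta^*)\quad\begin{cases}\ge1-\ln^2n/\sqrt n&\text{if }m\le n,\\[2pt] =O(\ln n/\sqrt n)&\text{if }m\ge n+1.\end{cases}$$

## 5 Can More Neurons Make the Landscape Robust?

Above the threshold, generic coefficients remove all bad local minima. To turn such a statement into a running time for local search, one would like every bad point to admit an inverse polynomial decrease within a given inverse polynomial distance. The next theorem rules this out.

**Theorem 2.** On the event of Theorem 1, for every $m\ge2$ and every $\lambda\in[\lambda_0/2,\lambda_0]^m$, there is a point $\theta^*$ with the following properties. Let $U$ be the Euclidean ball of radius $n^{-120}m^{-1/2}$ around $\theta^*$.

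1. Every $\theta\in U$ has $R(\theta)\ge1-\varepsilon$.
2. For some $\lambda'$ with $\|\lambda'-\lambda\|_\infty\le\eta$, the point $\theta^*$ minimizes $L_n(\cdot;\lambda')$ over $U$.
3. Every $\theta\in U$ has $L_n(\theta;\lambda)\ge L_n(\theta^*;\lambda)-\eta$.

**Remarks:** Appendix D contains the proof.

(1) With $\varepsilon=1/\ln n$, the test error tends to one and $\eta=\exp(-n/\ln^4n)$.

(2) Consider a curve that starts at $\theta^*$ and satisfies the energy inequality of gradient flow,
$$\int_0^T\|\dot\theta\|_2^2\le L_n(\theta(0);\lambda)-L_n(\theta(T);\lambda)\quad\text{for all }T.$$
By part 3 and Cauchy–Schwarz, it needs time at least $n^{-240}m^{-1}\eta^{-1}$ to leave $U$.

(3) The exponent in part 2 is nearly optimal. By [1, Appendix C], the coefficient of an active neuron at a local minimum is determined by the loss derivatives and by the neuron's sign vector in $\{-,0,+\}^n$. More than $3^n$ distinct coefficients therefore force an inactive neuron, and this is the only use of genericity in (1). If $\lambda$ consists of $3^n+1$ points that divide $(\lambda_0/2,\lambda_0)$ evenly, every $\lambda'$ within distance $3^{-n}$ has distinct entries. Hence $\eta$ cannot be replaced by $3^{-n}$, whereas $\varepsilon=1/10$ gives $\eta=\exp(-n/(10\ln^3n))$.

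## 6 The Construction

### 6.1 Intuition

At a local minimum, the direction of an active neuron $j$ locally maximizes
$$u\mapsto\operatorname{sgn}(a_j)\sum_i\ell'(-y_if(x_i;\theta))\,y_i(u^\top x_i)_+$$
on the unit sphere, and the value of this local maximum is exactly $\lambda_j$. We need three ingredients.

First, the values of local maxima must nearly fill $[\lambda_0/2,\lambda_0]$. A small part of the distribution, the *gadgets*, offers each neuron a sequence of binary choices. These choices act as the digits of the squared value.

Second, we must turn $n$ approximate equations into exact ones by adjusting the sizes of the neurons. This requires an independent, well-conditioned degree of freedom from every sample, including those that implement the digits. Encoding fine digits by ever smaller vectors would destroy the conditioning. We instead encode a fine digit as a choice between two *tokens* of almost equal norm. The chosen token is barely active, while a neuron based in a second gadget can activate it strongly.

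Third, the neurons must not discover the margin. The remaining samples, the *bulk*, serve this purpose. Each neuron is held on the ReLU kinks of the bulk samples of the opposite label. It is then slightly active on new points of that label, and this produces the test errors.

### 6.2 The distribution

Set
$$\delta=n^{-25},\qquad\kappa=n^{-40},\qquad\Delta_k=\tfrac12\lambda_0^2(0.9)^k,\qquad K=\lceil20\varepsilon n/\ln^3n\rceil .$$
Let $J$ be the last index with $\Delta_J>n^{-2}$. Then $J=O(\ln n)$ and $J<K$. Since $0.9^{20}<e^{-2}$, we also have $9\Delta_K\le n^2\eta^2\le\eta$.

The input space is the orthogonal sum of three spaces: a plane with orthonormal basis $e_1,e_2$, a space with orthonormal basis $u_1,\dots,u_{n^3}$, and a space that contains the centers $\mu_c$ defined below. To draw an example, we draw a *type* $c$ with probability $N_c/n$ and an independent uniform index $\xi\in[n^3]$. The type determines the label.

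**Gadget types.** Each label has two gadgets. Each of the four gadgets consists of the following types.

| Type $c$ | $N_c$ | $r_c^2$ |
|---|---|---|
| hub | $\lambda_0$ | $1/9$ |
| pivot | $\ln^2n$ | $1/9$ |
| block $k$, for $1\le k\le J$ | $\varepsilon n/(10k^2)$ | $\Delta_k/N_c^2$ |
| token $(k,1)$, for $J<k\le K$ | $\ln^2n$ | $n^{-2}$ |
| token $(k,0)$, for $J<k\le K$ | $\ln^2n$ | $n^{-2}+\Delta_k/4$ |

An example of gadget type $c$ and label $y$ is
$$x=\tfrac12p_y+\mu_c+\sqrt3\,r_cu_\xi,\qquad p_{+1}=-e_1-\tfrac12e_2,\qquad p_{-1}=\tfrac12e_1+e_2 .$$
The centers satisfy $\|\mu_c\|_2=r_c$. Distinct centers are orthogonal, with two exceptions among types of the same label:

- If $c'$ is a hub and $c\ne c'$ is not a token of the gadget of $c'$, then $\mu_c^\top\mu_{c'}=-2r_c^2/\lambda_0$.
- If $c'$ is a pivot and $c$ is a token of the same gadget, then $\mu_c^\top\mu_{c'}=-(4-\kappa-2/\lambda_0)r_c^2$.

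**Bulk types.** The remaining probability is divided equally among four types $(y,l)$, with $y=\pm1$ and $l\in\{1,2\}$. An example of type $(y,l)$ has label $y$ and input
$$x=\tfrac12(ye_l+\delta u_\xi).$$

Call the sample *regular* if its indices $\xi_i$ are distinct and every type $c$ occurs $N_c(1\pm(\ln n)^{-1/4})$ times.

**Lemma 1.** The distribution $\mathcal P$ is well defined, is supported on the unit ball in dimension at most $2n^3$, and has margin $1/80$. The gadget types have total probability at most $0.7\varepsilon$. The sample is regular with probability at least $1-1/n$.

**Remark:** Appendix A contains the proof. Everything after this lemma is deterministic and holds for every regular sample.

### 6.3 Discussion: scope of the lower bounds

The distribution is a worst-case example in polynomial dimension. The minima that we construct have polynomially small weights and lie on ReLU kinks. We do not claim that randomly initialized gradient descent reaches them, and we have not optimized the powers of $n$. Our results limit statements about all local minima. They do not conflict with the algorithm of [1], which includes a non-local search for a new neuron.

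## 7 Conclusions

For fully connected two-layer ReLU networks with the regularizer of [1], width $n+1$ is exactly what is needed for all local minima to generalize. This remains so for independent, noiseless samples with a constant margin. Beyond that width, bad local minima disappear for generic coefficients but return under exponentially small changes of them. We leave open the threshold in fixed dimension and the sharpness of the width required in [1] for convolutional networks.

## A Proof of Lemma 1

**Sizes.** The sum of $N_c$ over the gadget types is at most
$$4\left(\lambda_0+\ln^2n+\tfrac{\pi^2}{60}\varepsilon n+2K\ln^2n\right)\le0.7\varepsilon n.$$
There are at most $n$ types. Each has $N_c\ge\ln^2n$, since $\varepsilon n\ge\ln^5n$ and $J=O(\ln n)$. Using $\lambda_0\le\varepsilon n/\ln n$ and the geometric decay of $\Delta_k$, we get
$$n^{-4}\le r_c^2\le\tfrac19,\qquad\sum_{c\text{ block or token}}r_c^2=o(1),\qquad\sum_{c\text{ block}}N_cr_c^2=O\left(\frac{\lambda_0^2}{\varepsilon n}\right)=o(\lambda_0).\tag{2}$$

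**Existence of the centers.** The prescribed Gram matrix of the vectors $\mu_c/r_c$ has unit diagonal. Its off-diagonal entries are $O(r_c/\lambda_0)$ in the first exception and $O(r_c)$ in the second. By (2), their squares sum to $o(1)$. The matrix is therefore positive definite, and the centers exist in dimension at most $n$. Every input satisfies $\|x\|_2^2\le5/16+4/9<1$.

**Margin.** In the coordinates $(s,t)$ of the plane, let
$$g(s,t)=(s)_++6(t)_++5(t-2s)_+,\qquad h_0(s,t)=g(s,t)-g(-t,-s).$$
Direct evaluation gives $h_0=1$ at $e_1,e_2,p_{+1}$ and $h_0=-1$ at $-e_1,-e_2,p_{-1}$. Thus $Yh_0(X)=1/2$ almost surely. After the six inner weights are normalized, the outer weights have absolute sum $2(7+5\sqrt5)<40$. This gives margin $1/80$.

**Regularity.** Two indices coincide with probability at most $1/(2n)$. By the Chernoff bound, some count is out of range with probability at most $2n\exp(-\frac13\ln^{3/2}n)\le1/(2n)$. ∎

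## B Important Lemmas

Fix a regular sample. Let $G$ be the set of gadget samples, $T\subset G$ the set of token samples, and $C=G\setminus T$ the set of *core* samples. Then $|G|\le0.8\varepsilon n$ and $|T|\le|C|$. Each bulk type occurs at least $n/5$ times.

Call a bulk example *fresh* if its index $\xi$ does not occur in the sample. A test example is a fresh bulk example with probability at least $1-0.7\varepsilon-n^{-2}\ge1-\varepsilon$.

We write
$$\tau=n^{-60},\qquad\psi(z)=2\ell'(-z)=1-\tanh(z/2),\qquad\mathcal B=\{b\in\mathbb R^n:\|b-\mathbf 1\|_\infty\le n^{-44}\}.$$
The function $\psi$ is $\frac12$-Lipschitz, takes values in $(0,2)$, and acts coordinatewise on vectors.

### B.1 Activation patterns

Let $\Gamma$ and $\Gamma'$ be the two gadgets of a label $y$, in either order. A *pattern* of label $y$, based at $\Gamma$, with digits $D\in\{0,1\}^K$, is a set $A\subset[n]$ that consists of:

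- all hub samples of $\Gamma$ and the first pivot sample of $\Gamma$;
- one hub sample of $\Gamma'$, called the *guest*;
- all samples of block $k$ of $\Gamma$, for each $k\le J$ with $D_k=1$;
- the first sample of token $(k,D_k)$ of $\Gamma$, for each $k>J$;
- at most one *extra* sample, which is a non-hub sample of $\Gamma'$ or a bulk sample of label $y$.

Let $\Pi_y$ be the projection onto the orthogonal complement of the bulk samples of label $-y$. Define
$$v_A(b)=\Pi_y\sum_{i\in A}b_ix_i,\qquad(Q_A)_{ii'}=\mathbb I\{i,i'\in A\}\,x_i^\top\Pi_yx_{i'},\qquad V_A(b)=b^\top Q_Ab=\|v_A(b)\|_2^2 .$$
The matrix $Q_A$ is positive semidefinite, with entries in $[-1,1]$. The coordinate $(Q_Ab)_i$ equals $v_A(b)^\top x_i$ for $i\in A$ and is zero otherwise.

**Lemma 2.** Let $A$ be a pattern of label $y$, let $b\in\mathcal B$, and let $v=v_A(b)$.

1. $v=\sum_{i\in A}b_ix_i-\sum_{i:y_i=-y}\beta_ix_i$ for some $\beta_i\in[0,b_i]$.
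2. $v^\top x_i\ge n^{-52}$ for $i\in A$, and $v^\top x_i\le-n^{-52}$ for the other samples of label $y$. For samples of label $-y$, $v^\top x_i\le0$.
3. Every fresh bulk example satisfies $yY\,v^\top X\le-n^{-52}$.

**Proof:** Write the planar component of $\sum_{i\in A}b_ix_i$ as $-\frac y2(\chi_1e_1+\chi_2e_2)$. Each gadget sample in $A$ contributes $b_i$ or $b_i/2$ to $\chi_l$. A bulk extra contributes $-b_i$ or $0$. Hence $\lambda_0/3\le\chi_l\le\varepsilon n$.

Let $W_l$ be the set of samples of type $(-y,l)$, and put
$$\nu_l=\frac{\chi_l}{|W_l|+\delta^2}\in\left[\frac1n,\frac12\right].$$
The vector $\sum_{i\in A}b_ix_i-\sum_l\nu_l\sum_{i\in W_l}x_i$ has $e_l$-coordinate $-y\nu_l\delta^2/2$. Its inner product with a sample in $W_l$ is $\nu_l\delta^2/4-\nu_l\delta^2/4=0$. It therefore equals $v$, which proves part 1.

A fresh example of type $(Y,l)$ has $v^\top X=-yY\nu_l\delta^2/4$, which proves part 3. A gadget sample of label $-y$ meets $v$ only in the plane, where the inner product is negative. A sample of type $(y,l)$ satisfies
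$$v^\top x_i=\frac{\delta^2}4\left(b_i\mathbb I\{i\in A\}-\nu_l\right),\tag{3}$$
which has the required sign and size.

It remains to treat a sample $i$ of label $y$ and gadget type $c$. Writing $c(i')$ for the type of $i'$, we have
$$v^\top x_i=\omega+q_i(b),\qquad q_i(b)=\sum_{i'\in A\cap G}b_{i'}\,\mu_c^\top\mu_{c(i')}+3r_c^2b_i\mathbb I\{i\in A\}.\tag{4}$$
Here $\omega\in[0,\delta^2]$ is the planar contribution, which depends only on $y,\nu_1,\nu_2$.

Let $n_c$ be the number of samples of type $c$ in $A$, and let $\iota=\mathbb I\{i\in A\}$. Then
$$q_i(\mathbf 1)=\begin{cases}(1+o(1))\lambda_0/9&\text{if $c$ is the hub of }\Gamma,\\ r_c^2(n_c+3\iota-4+\kappa)&\text{if $c$ is a token of }\Gamma,\\ r_c^2(n_c+3\iota-2+o(1))&\text{otherwise,}\end{cases}\tag{5}$$
with one exception. If the extra is a pivot sample, the tokens of $\Gamma'$ receive a further negative term, and none of them lies in $A$.

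We verify (5) line by line. In the first line, the hub itself contributes $(n_c+3)/9$, and the other samples contribute $o(1)$ by (2). The second line is exact, because the pivot contributes $-(4-\kappa-2/\lambda_0)r_c^2$ and the guest contributes $-2r_c^2/\lambda_0$. In the third line, the hub of $\Gamma$ contributes $-(2+o(1))r_c^2$. For a block or a token, the only other cross term is at most $2r_c^2/\lambda_0$ in size, from the guest. For a pivot or the hub of $\Gamma'$, we have $r_c^2=1/9$, and the other cross terms sum to $o(1)$ by (2).

If $\iota=1$ then $n_c\ge1$, and if $\iota=0$ then $n_c\le1$. So $q_i(\mathbf 1)$ has the required sign, and its absolute value is at least $\kappa n^{-2}=n^{-42}$. Finally, $|q_i(b)-q_i(\mathbf 1)|\le n^{-43}$ and $\omega\le n^{-50}$. ∎

### B.2 A certificate of local minimality

Given patterns $A_1,\dots,A_m$, we abbreviate $Q_j=Q_{A_j}$ and $V_j=V_{A_j}$.

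**Lemma 3.** Suppose that both labels occur among the patterns, that $t_j\ge\tau^2/m$ for all $j$, and that $b\in\mathcal B$ satisfies
$$b=\psi\Big(\sum_jt_jQ_jb\Big).\tag{6}$$
Put $v_j=v_{A_j}(b)$ and $\lambda_j'=\|v_j\|_2/2$, and suppose that $1\le2\lambda_j'\le n$. Let $y(A_j)$ be the label of $A_j$, and define $\theta^*$ by
$$a_j=y(A_j)\sqrt{2\lambda_j't_j},\qquad w_j=\sqrt{t_j/(2\lambda_j')}\;v_j .$$
Let $U$ be the ball of radius $n^{-120}m^{-1/2}$ around $\theta^*$. Then $R\ge1-\varepsilon$ on $U$, and $\theta^*$ minimizes $L_n(\cdot;\lambda')$ over $U$. If the vectors $Q_jb$ are linearly independent, it is the only minimizer.

**Proof:** By Lemma 2, $|w_j^\top x|\ge n^{-113}m^{-1/2}$ whenever $x$ is a sample of label $y(A_j)$ or a fresh bulk input. The same lower bound holds for $|a_j|$. All these quantities therefore keep their signs on $U$.

On a fresh bulk example, exactly the neurons of label $-Y$ are active. Thus $Yf(X;\theta)<0$ for all $\theta\in U$, and $R\ge1-\varepsilon$ on $U$.

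Let $z_i=y_if(x_i;\theta^*)$. Since $|a_j|w_j=t_jv_j$, Lemma 2 gives $z=\sum_jt_jQ_jb$. Hence (6) says that $b_i=2\ell'(-z_i)$. Take $\tilde\theta\in U$, and let $\tilde z_i=y_if(x_i;\tilde\theta)$. Using Lemma 2(1) and $b_i(s)_+\ge\beta_is$, we obtain
$$\begin{aligned}b^\top\tilde z&=\sum_j|\tilde a_j|\Big[\sum_{i\in A_j}b_i\tilde w_j^\top x_i-\sum_{i:y_i\ne y(A_j)}b_i(\tilde w_j^\top x_i)_+\Big]\\&\le\sum_j|\tilde a_j|\,\tilde w_j^\top v_j\le\sum_j\lambda_j'\left(\tilde a_j^2+\|\tilde w_j\|_2^2\right).\end{aligned}$$
At $\theta^*$, both ends equal $4\sum_jt_j\lambda_j'^2$. By convexity of $\ell$,
$$L_n(\tilde\theta;\lambda')\ge\sum_i\ell(-z_i)-\tfrac12b^\top(\tilde z-z)+\tfrac12b^\top\tilde z=L_n(\theta^*;\lambda').$$

Suppose that equality holds. Strict convexity forces $\tilde z=z$. Moreover, $\tilde w_j$ must be a positive multiple of $v_j$ with $\|\tilde w_j\|_2=|\tilde a_j|$. Writing $|\tilde a_j|\tilde w_j=\tilde t_jv_j$, we get $\sum_j(\tilde t_j-t_j)Q_jb=0$. Under linear independence, this gives $\tilde\theta=\theta^*$. ∎

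### B.3 Choice of the digits

Call $b\in\mathcal B$ *level* if it is constant on $T$. The *reduced row* $\phi_A$ is the vector $Q_A\mathbf 1$ with the coordinates of the tokens of the base gadget set to zero. It is nonnegative, and (4) and (5) give
$$\|Q_A\mathbf 1-\phi_A\|_1\le K(2\kappa n^{-2}+\delta^2)\le\kappa.\tag{7}$$
We will also use the bound
$$|V_A(b)-V_A(\mathbf 1)|\le3n^2\|b-\mathbf 1\|_\infty\qquad(b\in\mathcal B).\tag{8}$$

**Lemma 4.** Let $b$ be level.

1. If all digits of $A$ are zero, then $V_A(b)=(1+o(1))\lambda_0^2/9$.
2. In any pattern, changing digit $k$ from $0$ to $1$ increases $V_A(b)$ by $(1+o(1))\Delta_k$.
3. This change moves $\phi_A$ by at most $2\Delta_k$ in $\ell_1$ norm.

**Proof:** The formula for $v$ in the proof of Lemma 2 gives
$$V_A(b)=\sum_{i\in A\cap G}b_iq_i(b)+\frac{\delta^2}4\Big(\sum_l\nu_l\chi_l+\sum_{i\in A\setminus G}b_i^2\Big).\tag{9}$$
The last term is at most $n\delta^2$. Part 1 now follows from (5) and (8), since the samples outside the base hub contribute $O(1)$.

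*Block digits.* Let $c$ be block $k$, and let $S=(1+o(1))N_c$ be the sum of $b_i$ over this block. The block interacts in (4) only with itself and with hub samples. Adding it changes $V_A(b)$ by
$$r_c^2\left(S^2+O(N_c)\right)+O(n\delta^2)=(1+o(1))\Delta_k .$$
By (5), the new coordinates of $\phi_A$ sum to $(1+o(1))\Delta_k$. The hub coordinates change by $O(N_cr_c^2)=o(\Delta_k)$ in total. The change of $\omega$ contributes at most $n\delta^2=o(\Delta_k)$.

*Token digits.* Let $\beta$ be the common value of $b$ on $T$. Exchanging two tokens leaves $\chi_l$, $\nu_l$, $\omega$ and the last term of (9) exactly unchanged. A selected token of type $c$ contributes
$$r_c^2\Big[4\beta^2-2\beta\Big((4-\kappa-2/\lambda_0)\,b_{\rm pivot}+(2/\lambda_0)\,b_{\rm guest}\Big)\Big]$$
to the first term of (9). The bracket is exactly the same for the two tokens, and it equals $-4+o(1)$. Changing the digit lowers $r_c^2$ by $\Delta_k/4$, which proves part 2. In $\phi_A$, only the pivot and guest coordinates change, by $(4-\kappa)\Delta_k/4$ in total. ∎

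A *target* is a number $s\in[\lambda_0^2,4\lambda_0^2]$. Let $A^{(k)}$ denote $A$ with all digits after the $k$-th set to zero. For $\alpha\in\{1,\frac12,\frac14\}$, call $A$ *$\alpha$-tuned to $s$ at $b$* if
$$\alpha\Delta_k\le s-V_{A^{(k)}}(b)\le(9-\alpha)\Delta_k\qquad\text{for }k=0,\dots,K.\tag{10}$$
The condition weakens as $\alpha$ decreases. It always implies $0\le s-V_A(b)\le\eta$.

**Lemma 5.**

1. For any target, any level $b$, and any base gadget, guest and extra, some choice of digits is $1$-tuned.
2. Let $A$ be $\alpha$-tuned to $s$ at $\mathbf 1$, with $\alpha\in\{1,\frac12\}$. Suppose that we add an extra to $A$, or replace $\mathbf 1$ by a level $b$, and that this changes $V$ by at most $\zeta\le1$ for every digit string. Then the digits can be changed so that the result is $\alpha/2$-tuned to $s$. This change of digits moves the reduced row by at most $80\zeta$ in $\ell_1$ norm.

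**Proof:** We first show that (10) can always be extended from index $k-1$ to index $k$. If it holds at $k-1$, then
$$x=\frac{s-V_{A^{(k-1)}}(b)}{\Delta_k}\in\left[\frac{10\alpha}9,\;10-\frac{10\alpha}9\right].$$
Set $D_k=0$ if $x<5$, and $D_k=1$ otherwise. By Lemma 4(2), the new ratio is $x$ or $x-1+o(1)$, respectively. In both cases it lies in $[\alpha,9-\alpha]$.

For part 1, Lemma 4(1) shows that the ratio at $k=0$ lies in $[16/9-o(1),\,70/9+o(1)]\subset[1,8]$.

For part 2, let $k_0\le K$ be the largest index with $\alpha\Delta_{k_0}\ge2\zeta$. Keep the first $k_0$ digits. Then (10) holds with $\alpha/2$ for $k\le k_0$, and we extend it as above. By Lemma 4(3), the reduced row moves by at most $2\sum_{k_0<k\le K}\Delta_k\le40\zeta/\alpha$. ∎

### B.4 One degree of freedom for each gadget sample

**Lemma 6.** For any targets $(s_i)_{i\in G}$ there are patterns $(A_i)_{i\in G}$ without bulk extras, such that $A_i$ has label $y_i$ and is $\frac12$-tuned to $s_i$ at $\mathbf 1$, and such that the $G\times G$ matrix $\Phi_0$ with rows $\phi_{A_i}$ has the following properties.

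1. Its smallest singular value is at least $n^{-10}$.
2. For $i\in T$, the only nonzero entry of column $i$ is $(\Phi_0)_{ii}\in[n^{-2},1]$.

**Proof:** Fix a label $y$, and let $C_y$ be its set of core samples. Let $\mathcal R(s)$ be the set of reduced rows of patterns of label $y$ that are $\frac12$-tuned to $s$ at $\mathbf 1$ and whose extra, if present, is a core sample. These rows are supported on $C_y$.

**Claim.** If $g\in\mathbb R^{C_y}$ and $|g^\top\phi|\le1$ for all $\phi\in\mathcal R(s)$, then $\|g\|_\infty\le n^5$.

*Proof of the claim.* Let $\bar g_\Gamma$ be the mean of $g$ over the hub samples of $\Gamma$. Take a pattern $A$ based at $\Gamma$, without an extra, that is $1$-tuned to $s$ at $\mathbf 1$.

First, replace its guest $i$ by another hub sample $i'$ of $\Gamma'$. By symmetry the pattern remains tuned. By (5), a mass of $2/9+o(1)$ moves from coordinate $i$ of the row to coordinate $i'$, and nothing else changes. Thus $|g_i-g_{i'}|\le10$.

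Next, add to $A$ an extra $i$ whose type $c$ is the pivot or a block of $\Gamma'$. Let $H=(1+o(1))\lambda_0$ be the number of hub samples in $A$, including the guest. Up to a total error of $O(n\delta^2)$, coordinate $i$ of the row becomes $r_c^2(4-2H/\lambda_0)$, and each of the $H$ hub coordinates decreases by $2r_c^2/\lambda_0$. For every digit string, $V$ therefore changes by
$$r_c^2(4-4H/\lambda_0)+O(n\delta^2)=o(r_c^2).$$
Lemma 5(2) now yields a row $\phi'\in\mathcal R(s)$ with
$$g^\top(\phi'-\phi_A)=2r_c^2(g_i-\bar g_\Gamma)+o(r_c^2)\|g\|_\infty .$$
The left side is at most $2$ in absolute value, and $r_c^2\ge n^{-4}$. Hence $|g_i-\bar g_\Gamma|\le E$, where $E=n^4+o(1)\|g\|_\infty$.

Both arguments also apply with the gadgets exchanged. So, for either choice of $\Gamma$, the vector $g$ is within $E$ of $\bar g_\Gamma$ on the hub of $\Gamma$ and on the pivot and blocks of $\Gamma'$.

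Now name the gadgets so that $|\bar g_\Gamma|\le|\bar g_{\Gamma'}|$, and take $A$ based at $\Gamma$ as above. The nonnegative row $\phi_A$ has total mass at least $s-\eta-\kappa\ge\lambda_0^2-1$. By (5), its mass on the hub of $\Gamma$ is $(1+o(1))\lambda_0^2/9$, which is at most one eighth of the total. On the rest of its support, $g$ is within $E$ of $\bar g_{\Gamma'}$. Therefore
$$1\ge\frac{|g^\top\phi_A|}{\|\phi_A\|_1}\ge\tfrac34|\bar g_{\Gamma'}|-E .$$
It follows that $\|g\|_\infty\le\frac43(1+E)+E=O(n^4)+o(1)\|g\|_\infty$. This proves the claim.

The claim implies that each finite set $\mathcal R(s)$ spans $\mathbb R^{C_y}$. Choose one row from $\mathcal R(s_i)$ for each $i\in C_y$, so as to maximize the absolute determinant. The maximum is positive, because each successive row can be chosen outside the span of the earlier ones.

Let $g$ be column $i$ of the inverse matrix. Replacing row $i$ by $\phi\in\mathcal R(s_i)$ multiplies the determinant by $g^\top\phi$, so $|g^\top\phi|\le1$. By the claim, all entries of the inverse are at most $n^5$ in absolute value. Doing this for both labels gives a block diagonal $C\times C$ matrix $P$ with the same bound on $P^{-1}$.

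For $i\in T$, take a pattern with extra $i$ that is $1$-tuned to $s_i$. The only nonzero token coordinate of its reduced row is $i$, with value $(2+o(1))r_{c(i)}^2\in[n^{-2},1]$. Thus
$$\Phi_0=\begin{pmatrix}P&0\\B&Z\end{pmatrix},\qquad\Phi_0^{-1}=\begin{pmatrix}P^{-1}&0\\-Z^{-1}BP^{-1}&Z^{-1}\end{pmatrix},$$
with $Z$ diagonal. Each row of $B$ has $\ell_1$ norm at most $4\lambda_0^2\le n^2$. So the entries of $\Phi_0^{-1}$ are at most $n^9$ in absolute value, and its operator norm is at most $n^{10}$. ∎

### B.5 From approximate to exact solutions

**Lemma 7.** Let $A_1,\dots,A_m$ be patterns with targets $s_j$, where $m\le n$. Let $t_j^*>0$ with $\sum_jt_j^*\le n^{-51}$, and let $b^*=\psi(z^*)$ for some $z^*\in\mathbb R^n$. Suppose that the $m\times n$ matrix with rows $Q_jb^*$ has $m$-th singular value at least $\sigma\in(0,1]$, and that
$$\Big\|z^*-\sum_jt_j^*Q_jb^*\Big\|_\infty\le\zeta,\qquad\max_j|s_j-V_j(b^*)|\le\zeta.$$
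Suppose also that
$$0<\rho\le\min\{\tfrac12\min_jt_j^*,\ \sigma n^{-5}\},\qquad\zeta\le\sigma^2\rho\,n^{-3}.$$
Then there are $t$ with $\|t-t^*\|_2\le\rho$ and $b\in\mathcal B$ such that (6) holds, $V_j(b)=s_j$ for all $j$, and the vectors $Q_jb$ are linearly independent.

**Proof:** For $\|t-t^*\|_2\le\rho$, let $M(t)=\sum_jt_jQ_j$. This matrix is positive semidefinite, and its operator norms on $\ell_2$ and $\ell_\infty$ are at most $n^{-49}$. Hence $b\mapsto\psi(M(t)b)$ is a contraction. Its fixed point $b(t)$ lies in $\mathcal B$, and it is smooth in $t$ by the implicit function theorem.

The Lipschitz bound on $\psi$ gives
$$\|b(t)-b^*\|_\infty\le\tfrac12\left(\|b(t)-b^*\|_\infty+2n\|t-t^*\|_1+\zeta\right),$$
and therefore
$$\|b(t)-b^*\|_\infty\le2n^{3/2}\|t-t^*\|_2+\zeta.\tag{11}$$
Let $\Phi(t)$ be the matrix with rows $Q_jb(t)$. By (11), it differs from the matrix in the hypothesis by at most $3n^{7/2}\rho\le\sigma/2$ in operator norm. Its $m$-th singular value is therefore at least $\sigma/2$.

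Let $\Lambda$ be diagonal with entries $1/|\psi'((M(t)b(t))_i)|$. Differentiating the fixed point equation gives
$$\partial_tb=-(\Lambda+M)^{-1}\Phi^\top,$$
and the eigenvalues of $\Lambda+M$ lie in $[2,4]$. So the map $F(t)=(s_j-V_j(b(t)))_j$ has Jacobian
$$2\Phi(\Lambda+M)^{-1}\Phi^\top\succeq(\sigma^2/8)I .$$
By (11), $\|F(t^*)\|_2\le5n^{5/2}\zeta<\sigma^2\rho/8$. Consequently $F(t)^\top(t-t^*)>0$ whenever $\|t-t^*\|_2=\rho$. By Brouwer's theorem, a continuous vector field that points outward on the boundary of a ball has a zero in the ball. This zero is the required $t$. ∎

## C Assembling the Network

**Lemma 8.** Let $m\ge2$ and $\lambda\in[\lambda_0/2,\lambda_0]^m$. There are patterns $A_1,\dots,A_m$ in which both labels occur, weights $t_j\ge\tau^2/m$ with $\sum_jt_j\le n^{-50}$, and $b\in\mathcal B$ satisfying (6), such that
$$0\le4\lambda_j^2-V_j(b)\le\eta\qquad\text{for all }j.$$
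If $m\le n$, they can be chosen so that $V_j(b)=4\lambda_j^2$ for all $j$ and the vectors $Q_jb$ are linearly independent.

**Proof:** Give neuron $j$ the target $s_j=4\lambda_j^2$.

**Step 1: assign neurons to samples.** Choose $S\subseteq[n]$ of size $\min\{m,n\}$ as follows.

- If $m\le|C|$, take $S\subseteq C$ containing both labels.
- If $|C|<m\le|G|$, take $T\subseteq S\subseteq G$. This is possible because $|T|\le|C|$.
- If $m>|G|$, take $S\supset G$.

In each case $S$ contains all of $T$ or none of it. Index $|S|$ of the neurons by $S$, and call any remaining neurons *surplus*. Apply Lemma 6, using arbitrary targets on $G\setminus S$. Write $\phi_i$ for the resulting reduced row of $i\in S\cap G$.

**Step 2: prescribe the outputs.** Put $t_i^*=\tau$ for $i\in S\cap C$, and $t_i^*=\tau/(\Phi_0)_{ii}$ for $i\in S\cap T$. These weights are at least $\tau$, and they sum to at most $\tau n^3$. Define
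$$z^*=\sum_{i\in S\cap G}t_i^*\phi_i+\tau^2\delta^2\,\mathbf 1_{S\setminus G},\qquad b^*=\psi(z^*).$$
Then $\|b^*-\mathbf 1\|_\infty\le\tau n^4=n^{-56}$. By Lemma 6(2), the restriction of $z^*$ to $T$ is identically $\tau$ or identically $0$. Hence $b^*$ is level.

**Step 3: tune at $b^*$.** For $i\in S\cap G$, apply Lemma 5(2) with $\zeta=3n^{-54}$, as permitted by (8). This gives a pattern $A_i$ that is $\frac14$-tuned to $s_i$ at $b^*$. By (7),
$$\|Q_ib^*-\phi_i\|_1\le n^{-54}+\kappa+240n^{-54}\le2\kappa .$$
Let $\Phi_1$ be the matrix with rows $Q_ib^*$, $i\in S\cap G$. These rows are supported on $G$. The matrix has full row rank, with smallest singular value at least $n^{-10}-2\kappa\sqrt n\ge n^{-11}$.

For $i\in S\setminus G$, take a pattern with extra $i$ that is $1$-tuned to $s_i$ at $b^*$. By (3), $(Q_ib^*)_i\in[\delta^2/10,\delta^2/3]$. Set
$$t_i^*=\frac{\tau^2\delta^2}{(Q_ib^*)_i}\in[3\tau^2,10\tau^2].$$
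For each surplus neuron, take a pattern without an extra that is $1$-tuned to its target at $b^*$, and give it weight $\tau^2/m$.

Now $0\le s_j-V_j(b^*)\le\eta$ for every neuron. The residual $e=z^*-\sum_jt_j^*Q_jb^*$ vanishes exactly outside $G$, and
$$\|e\|_1\le2\kappa\tau n^3+(10n+1)\tau^2\cdot2n^2\le3\tau n^{-37}.$$

**Step 4: remove the errors.**

*Case 1: $m\le|G|$.* Lemma 7 applies with $\sigma=n^{-11}$, $\rho=\tau/2$ and $\zeta=3\tau n^{-37}$.

*Case 2: $m>|G|$.* Here $\Phi_1$ is an invertible $G\times G$ matrix. We can therefore make $e=0$ by changing the weights $(t_i^*)_{i\in G}$ by a vector of norm at most $n^{11}\cdot3\tau n^{-37}\le\tau/2$. After this change, $(t^*,b^*)$ satisfies (6) exactly. This finishes the proof when $m>n$.

If $m\le n$, the matrix of all rows $Q_jb^*$, restricted to the columns in $S$, has the form
$$\begin{pmatrix}\Phi_1&0\\B&Z\end{pmatrix}.$$
Here $Z$ is diagonal, $\|Z^{-1}\|_2\le10n^{50}$ and $\|B\|_2\le2n^2$. The inverse thus has norm at most $n^{64}$. Lemma 7 applies with $\sigma=n^{-64}$, $\rho=\tau^2$ and $\zeta=\eta$, since $\eta\le n^{-251}$.

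In both cases, the weights sum to at most $n^{-56}$ before Lemma 7 is applied, and that lemma changes each weight by at most half of its value. The stated bounds on the weights follow. ∎

## D Proofs of Theorems 1 and 2

By Lemma 1, it suffices to consider a regular sample.

**Proof of Theorem 1:** (1) Let $m\le n$. Lemma 8 supplies the hypotheses of Lemma 3, with $\lambda'=\lambda$ and with linearly independent vectors $Q_jb$. Hence $\theta^*$ is a strict local minimum of $L_n(\cdot;\lambda)$, and $R(\theta^*)\ge1-\varepsilon$.

If $m=n$, the nonnegative vectors $Q_jb$ form a basis of $\mathbb R^n$. Every coordinate is then positive in at least one of them. So $y_if(x_i;\theta^*)=\sum_jt_j(Q_jb)_i>0$ for all $i$.

(2) Choose $n$ of the neurons so that every value occurring in $\lambda$ is represented, and apply Lemma 8 to them. As Case 2 of its proof shows, the resulting weights are at least $\tau^2$. Assign each remaining neuron to a chosen neuron with the same coefficient, and give it the same pattern. Divide each original weight equally within its group. The new weights are at least $\tau^2/m$, and $\sum_jt_jQ_j$ is unchanged. Lemma 3 applies with $\lambda'=\lambda$. ∎

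**Proof of Theorem 2:** Apply Lemma 8 and then Lemma 3. Since $4\lambda_j'^2=V_j(b)$,
$$0\le\lambda_j-\lambda_j'=\frac{4\lambda_j^2-V_j(b)}{4(\lambda_j+\lambda_j')}\le\eta .$$
This proves parts 1 and 2. Moreover, $\|\theta^*\|_2^2=4\sum_j\lambda_j't_j\le1$. For every $\theta\in U$, we therefore have
$$L_n(\theta;\lambda)\ge L_n(\theta;\lambda')\ge L_n(\theta^*;\lambda')\ge L_n(\theta^*;\lambda)-\eta,$$
which is part 3. ∎
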